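# Error Exponents of Elephant Flow Detection with a Bounded Flow Cache and the Price of an Unknown Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*— Elephant flow detection seeks the $k$ largest flows of a network from sampled packets, using a cache of $\gamma$ flow identifiers. Gudibanda, Ros-Giralt and Lethin bound the misclassification probability of their Dirichlet-Categorical detector by $O(1/n)$ after $n$ samples, taking the contents of the cache as given. We prove exponential bounds that include admission and eviction errors. We assume i.i.d. packets, identifiers that can only be tested for equality, flow sizes with $p_k>p_{k+1}>0$, and $\gamma\ge 8k$. When the gap $\Delta=p_k-p_{k+1}$ is known and $p_k\le1/2$, the best worst-case error exponent is $\Delta^2\min\{\gamma,1/p_k\}$, up to absolute constants. Our main result concerns an unknown gap. For a positive nondecreasing function $f$, one detector can attain a constant multiple of $f(\Delta)$ times this exponent on all such traffic if and only if $\int_0^1 f(x)\,dx/x<\infty$. Thus a loss of $\ln^{1+\eta}(e/\Delta)$ is achievable for every $\eta>0$, and a loss of $\ln(e/\Delta)$ is not. The loss is caused by the cache: once $\gamma\ge1/p_{k+1}$, we show that Space-Saving has exactly the exponent of unlimited counting.**

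## I. Introduction

A router sees far more flows than it can remember. A few of them, the *elephant flows*, carry enough traffic to degrade the service received by the many *mouse flows*. Isolating the elephants requires finding them quickly, from sampled packets and with a small flow cache.

Gudibanda, Ros-Giralt and Lethin [1] treat this task as Bayesian inference and maintain a Dirichlet posterior on the sizes of the $\gamma$ cached flows. Their convergence result (Lemma 5 in [1]) states that, if the counts follow their expected behavior, the posterior probability of a misclassification is $O(1/n)$. That analysis does not cover how flows enter or leave the cache. Yet an elephant that was never admitted, or was evicted after a quiet period, cannot be reported.

In this paper we determine how fast the full error probability can decay. We consider i.i.d. packets and detectors that compare identifiers only for equality. Let $p_1\ge p_2\ge\cdots$ be the flow sizes, with $p_{k+1}>0$ and $\Delta=p_k-p_{k+1}>0$.

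- **Known gap.** For $\gamma\ge8k$ and $p_k\le1/2$, the best worst-case exponent has order $\Delta^2\min\{\gamma,1/p_k\}$ (Theorems 1 and 3).
- **Unknown gap.** For $\gamma\ge8$, a detector serving all $k\le\gamma/8$ can retain a fraction of order $f(\Delta)$ of that exponent, with $f$ positive and nondecreasing, exactly when $\int_0^1f(x)\,dx/x<\infty$ (Theorem 4). Our detector is not told $n$, $k$ or the flow sizes. The condition is necessary already for $k=1$ and $1000\gamma$ flows.
- **Large caches.** For $\gamma\ge1/p_{k+1}$, the optimal exponent is exactly $-\ln\big(1-(\sqrt{p_k}-\sqrt{p_{k+1}})^2\big)$, and attaining it requires no knowledge of the gap (Theorem 2).

## II. Related Work

Without a memory limit, the problem is multinomial selection [2]. Jain et al. [3] give a stopping rule for the mode that is asymptotically optimal at high confidence, and Ota et al. [4] give anytime-valid certificates for modes and top-$k$ sets. The exponent of exact counting follows from Chernoff's theorem [5]. Replacing $O(1/n)$ by an exponential is therefore classical when every flow has a counter. Our results concern caches that cannot hold every flow.

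The closest work with limited memory is that of Demaine, López-Ortiz and Munro [6]. With $\gamma$ counters and a randomly ordered stream, they find with high probability the flows whose frequency is above roughly $1/\sqrt{\gamma n}$. Our model is the counter model of [6], [7], with unlimited side memory. Braverman et al. [8] prove that detecting one planted item of probability $p$ in a uniform stream over a large domain requires $\Omega(1/(p^2n))$ bits. These results anticipate the scale $n\gamma\Delta^2$, but they do not determine error exponents or the cost of an unknown gap. Space-Saving [9] has deterministic guarantees on its counts, and Ben Basat et al. [10] show that randomized admission reduces the number of counters needed for eventual top-$k$ identification on Zipf traffic.

Related questions have been studied for bandits. Gong and Sellke [11] determine fixed-budget failure rates with infinitely many arms. Carpentier and Locatelli [12] show that not knowing the difficulty of an instance can cost a factor logarithmic in the number of arms. In our setting the cost grows without bound as the gap shrinks, even with a fixed number of flows. We know of no earlier result of this kind for flow caches.

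Our detector uses several known ideas. Its scores are Page's cumulative sums [13], used to discard candidates as in quickest search [14]. It throttles admissions, as does [10], and it ranks candidates by the Dirichlet posterior of [1].

## III. Mathematical Framework

### A. Detection with a Bounded Flow Cache

*Definition 1: Traffic.* Packets $X_1,X_2,\dots$ are i.i.d. draws from a finite or countable set of flows with sizes $p_1\ge p_2\ge\cdots$ summing to one. For $k$ with $p_k>p_{k+1}>0$, flows $1,\dots,k$ are the elephants and the others are the mice. We write

$$a=p_k,\quad b=p_{k+1},\quad \Delta=a-b,\quad \Gamma=\min\{\gamma,1/a\},\quad \beta=1-(\sqrt a-\sqrt b)^2 .$$

Note that $\Delta^2/(4a)\le1-\beta\le\Delta^2/a$.

*Definition 2: Cache detector.* A detector has $\gamma$ slots, initially empty, that hold distinct identifiers. It also has unlimited side memory and a private random seed. For each packet it learns only which slot holds the packet's flow (a *hit*) or that none does (a *miss*). It may then empty any slots and, after a miss, write the packet's identifier into an empty slot. After every packet it reports an ordered list of cached flows.

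This model contains Space-Saving and randomized admission. It does not contain sketches that hash identifiers into shared counters.

*Definition 3: Error exponent.* Let $e_n(p,k)$ be the probability that the first $k$ flows reported after $n$ packets do not form the set $\{1,\dots,k\}$. In the terminology of [1], this is the probability of a nonzero quantum error. The error exponent is

$$\mathcal E(p,k)=\liminf_{n\to\infty}\frac1n\ln\frac1{e_n(p,k)} .$$

For the rest of this section, assume $\gamma\ge8k$ and put $m=\lfloor\gamma/4\rfloor$. Then $m\ge2k$ and $m\ge\gamma/8$.

### B. Motivation of the Approach

Suppose a threshold $\theta$ separates the elephants from the mice with margin $g$. Give each cached flow a score that grows with its packets and decays at rate $\theta$. A mouse then leaves within about $1/g$ packets, so $m$ slots can process about $mg$ admissions per packet. Each admission captures a given elephant permanently with probability of order $g$. This suggests the exponent $mg^2$.

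The threshold is unknown, but the cache gives feedback. If it stays full, the threshold is too low. If it does not, then either the threshold is too high or the elephants have been captured. This is enough for a bisection.

### C. The Threshold Probe

Algorithm 1 takes a budget $T$ and parameters with $0<g\le\theta/2$ and $\theta+g\le1$.

**Algorithm 1: probe$(\theta,g,T)$**

```
1  d = ceil(16/(m g));  N = floor(T/d);
2  start with an empty table of m entries;
3  for each of N rounds of d packets do
4      call the round open if the table has a free entry
           just before the last packet of the round;
5      for each packet do
6          add 1 to the score of its flow, if resident;
7          subtract θ from every score;
8          delete every flow whose score is at most 0;
9          if this is the last packet of an open round and
               its flow was not resident before it then
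10             admit its flow with score 1;
11 if fewer than N/2 rounds were open then return JAMMED;
12 else return CLEAR and the table;
```

Admissions occur only at the ends of rounds. Hence **a flow that is resident before the last packet of a round is resident before each of the round's $d$ packets.**

*Lemma 1: False jams.* If $\theta-g\ge b$, the probe is jammed with probability at most $\exp(-Tg^2\Gamma/1024)$.

*Proof:* A jam requires $N\ge1$, so we may assume $dN\ge T/2$. Let $S$ be the sum, over all packets, of the number of mice resident before the packet. Let $H$ be the number of packets that belong to a resident mouse. Each mouse has size at most $b$, so conditioning packet by packet gives

$$\mathbb E\exp\big(\lambda H-(e^\lambda-1)bS\big)\le1\qquad(\lambda>0). \tag{1}$$

Suppose the probe is jammed. More than $N/2$ rounds have at least $m-k\ge m/2$ resident mice before each of their packets. Thus $S\ge mdN/4$, and the choice of $d$ gives $N\le gS/4$.

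Consider one stay of a mouse, in which it is resident before $u\ge1$ packets and receives $h$ of them. Its score was positive after the first $u-1$ of these packets. So $1+h>\theta(u-1)$, and $\theta u\le h+2$. There are fewer than $N/2$ stays, so $\theta S\le H+N$. It follows that $H\ge(\theta-g/4)S$.

Take $\lambda=g/(2\theta)$, for which $e^\lambda-1\le\lambda+\lambda^2$. On a jam, the exponent in (1) is at least

$$S\left(\frac{3\lambda g}4-\lambda^2\theta\right)=\frac{Sg^2}{8\theta}\ge\frac{mg^2T}{64}.$$

Markov's inequality and $m\ge\Gamma/8$ complete the proof. ∎

*Lemma 2: Missed elephants.* If $\theta+g\le a$ and $i\le k$, the probability that the probe is clear and its final table omits flow $i$ is at most $2\exp(-Tg^2\Gamma/1024)$.

*Proof:* Put $\lambda=g/(\theta+g)$. Let $\phi=e^{-\lambda s}$ when flow $i$ is resident with score $s$, and $\phi=1$ otherwise. For each packet there are three cases.

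- Flow $i$ is resident. Deleting a nonpositive score does not increase $\phi$. So the conditional mean of the new value is at most
$$\phi\exp\big(\lambda\theta-p_i(1-e^{-\lambda})\big)\le\phi\exp\big(\lambda\theta-(\theta+g)(\lambda-\lambda^2/2)\big)\le\phi\,e^{-g^2/(2a)}.$$
We charge the packet $g^2/(2a)$.
- Flow $i$ is not resident, and the packet ends an open round. The conditional mean is $1-p_i(1-e^{-\lambda})\le e^{-g/2}$. We charge $g/2$.
- In any other case $\phi$ remains $1$, and we charge nothing.

Each charge is determined before its packet arrives. If $A$ is the accumulated charge, then $\phi e^{A}$ is a supermartingale starting at $1$.

Every open round is charged at least $\kappa=\min\{g/2,\ dg^2/(2a)\}$. On the event in the statement, $\phi=1$ and $A\ge N\kappa/2$. Since $N\ge T/d-1$ and $\kappa\le1/2$, this event has probability at most $2\exp(-T\kappa/(2d))$.

Finally, $1/d\ge\min\{1,mg/32\}$ and $g\ge g^2/a$. Hence $\kappa/d\ge g^2\min\{m,1/a\}/64\ge g^2\Gamma/512$. ∎

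### D. Locating the Threshold

Let $\rho=3/4$, and let $R(\Delta)$ be the least integer $R\ge1$ with $\rho^R\le\Delta$. Then $\rho^{R(\Delta)}\ge3\Delta/4$. Algorithm 2 uses at most $T$ packets.

**Algorithm 2: search$(R,T)$**

```
1  lo = 0;  hi = 1;  saved = empty;
2  for r = 1, ..., R do
3      θ = (lo + hi)/2;  g = (hi − lo)/4;
4      run probe(θ, g, ρ^(R−r) T/4);
5      if JAMMED then lo = θ − g;
6      else set hi = θ + g and saved = the probe's table;
7  return saved;
```

*Lemma 3: Capture of all elephants.* If $R=R(\Delta)$, the returned table omits an elephant with probability at most $12k\exp(-2^{-16}T\Delta^2\Gamma)$.

*Proof:* Suppose that no probe suffers a failure described in Lemma 1 or 2. Then $lo\le b$ throughout. Each probe multiplies $hi-lo$ by $\rho$, so at the end $hi=lo+\rho^R\le a<1$. Some probe was therefore clear, and the last clear probe had $\theta+g=hi\le a$. Its table contains all the elephants and is the one returned.

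Probe $r$ has margin $g_r=\rho^r/3$, and its budget $T_r$ satisfies

$$T_rg_r^2=\frac T{36}\rho^{R+r}\ge\frac{T\Delta^2}{64}\left(\frac43\right)^{R-r}.$$

Put $x=2^{-16}T\Delta^2\Gamma$. The claim is trivial for $x<1$. For $x\ge1$, apply Lemmas 1 and 2 to each probe conditionally on the earlier ones. The total failure probability is at most

$$3k\sum_{j\ge0}e^{-x(4/3)^j}\le3ke^{-x}\sum_{j\ge0}e^{-j/3}\le12ke^{-x}.\qquad∎$$

### E. Dirichlet-Categorical Ranking

The procedure rank$(A,T)$ takes a set $A$ of at most $2m$ flows and counts the packets $N_i$ of each $i\in A$ among the next $\lfloor T\rfloor$. As in [1], a uniform prior gives the relative sizes $\tilde p$ a Dirichlet posterior with parameters $1+N_i$. The procedure sorts $A$ by decreasing parameter and keeps at most the first $m$ flows.

*Lemma 4: Posterior concentration.* Suppose $A$ contains all the elephants. Let $U$ be the posterior probability that $\tilde p_j\ge\tilde p_i$ for some elephant $i$ and some mouse $j\in A$. Then

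$$\mathbb EU\le k\gamma\exp\left(-\frac{T\Delta^2}{8a}\right),$$

and the first $k$ returned flows fail to be the elephants with probability at most $2\,\mathbb EU$.

*Proof:* A Dirichlet vector is a normalized vector of independent Gamma variables. With $t=\Delta/(4a)\le1/4$, Chernoff's method bounds the posterior probability of $\tilde p_j\ge\tilde p_i$ by $(1-t)^{-1-N_j}(1+t)^{-1-N_i}$. The mean of this quantity is at most

$$\frac1{1-t^2}\left(1+\frac{bt}{1-t}-\frac{at}{1+t}\right)^{\lfloor T\rfloor}\le\frac{16}{15}\left(1-\frac{t\Delta}2\right)^{\lfloor T\rfloor}\le2e^{-T\Delta^2/(8a)}.$$

There are at most $k\gamma/2$ pairs $(i,j)$, which proves the first claim. A wrong ranking implies $N_j\ge N_i$ for some pair, and then $U\ge1/2$. ∎

### F. The Detection Algorithm and Its Time Convergence

Fix weights $w_1,w_2,\ldots\ge0$ with sum at most one. They divide the packets among the possible scales of the gap.

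**Algorithm 3: detect$(w)$**

```
1  for epochs of M = 1, 2, 4, ... packets do
2      list = empty;
3      for each R with w_R M ≥ 2, in nondecreasing order of w_R do
4          found = search(R, w_R M/2);
5          list = rank(list ∪ found, w_R M/2);
6      skip the remaining packets of the epoch;
7      report a copy of list until the next epoch ends;
```

The algorithm keeps four tables of at most $m$ flows: the probe's table, the saved table, the list and the report. A flow that occurs in several tables is stored once, with pointers in side memory. Algorithm 3 is thus a detector with $\gamma$ slots. It does not use $n$, $k$ or $p$.

*Theorem 1: Exponential convergence.* Let $\gamma\ge8k$ and $p_k>p_{k+1}>0$, and suppose $w=w_{R(\Delta)}>0$. For every $n\ge1$, Algorithm 3 satisfies

$$e_n(p,k)\le12k\exp\big(-2^{-19}\,nw\Delta^2\Gamma\big)+\frac{2k\gamma}{w}\exp\left(-\frac{nw\Delta^2}{64a}\right). \tag{2}$$

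In particular, $\mathcal E(p,k)\ge2^{-19}w\Delta^2\Gamma$.

*Proof:* The last completed epoch has length $M\ge n/4$. If $wM<2$, the first term of (2) exceeds one, because $\Delta^2\Gamma\le1$. Otherwise the epoch runs the search for $R(\Delta)$ with budget at least $nw/8$. Lemma 3 bounds its failure probability by the first term.

Every ranking after this search has weight at least $w$. There are therefore at most $1/w$ of them, each with budget at least $nw/8$. If the search succeeds and none of these rankings fails, the elephants lead the final list. The first ranking to fail has all the elephants in its input, so Lemma 4 and a union bound give the second term. ∎

The same proof bounds $\mathbb EU$ for the final ranking by the right side of (2), where we set $U=1$ if an elephant is missing from its input. So the posterior quantity studied in [1] also decays exponentially.

## IV. Limits of Cache-Based Detection

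The lower bounds in this section hold even for detectors that know $n$ and $k$.

### A. Large Caches

The following consequence of classical testing bounds is our benchmark.

*Lemma 5: The counting limit.* Every detector, with any number of slots, satisfies $e_n(p,k)\ge\beta^{2n}/4$ and $\mathcal E(p,k)\le-\ln\beta$.

*Proof:* Let $p'$ be $p$ with the sizes of flows $k$ and $k+1$ exchanged. A detector is unaffected by renaming flows. It therefore gives a test of $p$ against $p'$ with both error probabilities at most $e_n(p,k)$.

We have $\sum_i\sqrt{p_ip_i'}=\beta$. The Cauchy–Schwarz bound $\sum\min(P,Q)\ge\frac12(\sum\sqrt{PQ})^2$, applied to the product laws, gives the first claim. By Chernoff's theorem [5], the best exponent for the sum of the two errors is $-\ln\min_{0\le s\le1}\sum_ip_i^s(p_i')^{1-s}$. By symmetry and convexity, the minimum is at $s=1/2$. ∎

Space-Saving [9] keeps one counter per slot, initially zero. On a hit it increments that slot's counter. On a miss it gives a slot with the least counter to the new flow and increments that counter. It reports flows by decreasing counter. We use three invariants from [9]:

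- the counters sum to the number of packets seen;
- a cached flow's counter is at least its true count;
- an uncached flow's true count is at most the least counter.

*Theorem 2: Exact exponent for large caches.* If $p_k>p_{k+1}>0$ and $\gamma\ge1/b$, Space-Saving satisfies $e_n(p,k)\le(3kn/b)\,\beta^n$ for all $n\ge1$. Its exponent is therefore $-\ln\beta$, the largest possible.

*Proof:* Partition the mice into at most $3/b$ groups, each of total size at most $b$. To do so, put a tail of total size at most $b$ in one group and the other mice in singletons. Then merge any two groups of size at most $b/2$ until at most one such group remains.

Let $N_G(s,n]$ count the packets of a set $G$ at times $s+1,\dots,n$. On an error, some elephant $i$ is not among the first $k$ reported flows. If fewer than $k$ slots are occupied, then $N_i(0,n]=0$, since $\gamma\ge1/b>k$ and nothing has been evicted. Otherwise some cached mouse $j$ has a counter of at least $N_i(0,n]$. If $j$ was last admitted at time $s+1$, its counter is at most $s/\gamma+N_j(s,n]$. In either case,

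$$s/\gamma+N_G(s,n]-N_i(0,n]\ge0 \tag{3}$$

for some elephant $i$, some group $G$ and some $0\le s<n$.

Put $x=\sqrt{a/b}$ and $\alpha=1-a+\sqrt{ab}\le1$, so that $\beta=\alpha+b(x-1)$. Raise $x$ to the left side of (3) and apply Markov's inequality. This bounds the probability of (3) by $(x^{1/\gamma}\alpha)^s\beta^{n-s}$. Since $x^{1/\gamma}\le1+(x-1)/\gamma\le1+b(x-1)$, we have $x^{1/\gamma}\alpha\le\beta$. A union bound and Lemma 5 complete the proof. ∎

### B. Small Caches with a Known Gap

*Theorem 3: Worst-case lower bound.* Let $k\le\gamma$, $0<b<a\le1/2$ and $ka+b\le1$. There is a distribution with $p_k=a$ and $p_{k+1}=b$ on which every detector, even one that knows the distribution, satisfies

$$e_n(p,k)\ge\tfrac14\exp(-32\,n\Delta^2\Gamma)\quad\text{for all }n.$$

If $\gamma a\le1/8$, the constant $32$ can be replaced by $2$.

*Proof:* Take $k$ flows of size $a$, $\lfloor(1-ka)/b\rfloor$ flows of size $b$, and at most one smaller flow.

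If $\gamma a>1/8$, then $1/a\le8\Gamma$. Also $-\ln\beta\le2\Delta^2/a$, because $\beta\ge1/2$. The claim then follows from Lemma 5.

Assume now that $\gamma a\le1/8$, so that $\Gamma=\gamma$. Call flow $k$ and the flows of size $b$ *hidden*. Their total size is $\mu\ge1-ka\ge7/8$. For a packet of a hidden flow, let $Y_t$ be the slot that it hits or the symbol "miss". For any other packet, let $Y_t$ be the name of its flow. Let $I_t$ indicate $X_t=k$, and regard the random seed as $Y_0$.

The sequence $Y$ determines the detector's actions and the number $q$ of slots holding hidden flows. Put $\nu=\mu-qb\ge3/4$. Under the true law $P$, given the past of $(Y,I)$, there are two cases.

- Flow $k$ is not cached. Each of the $q$ slots is hit with probability $b$. A hidden miss has probability $\nu$, and it belongs to flow $k$ with conditional probability $a/\nu$.
- Flow $k$ is cached. Its slot is hit with probability $a$, each of the other $q-1$ slots is hit with probability $b$, and a hidden miss has probability $\nu-\Delta$.

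Define a law $Q$ on $(Y,I)$ by changing $a$ to $b$ and $\nu-\Delta$ to $\nu$ in the second case.

Under $Q$, the conditional law of $Y_t$ does not depend on the past of $I$. Conditioning on the whole sequence $Y$ therefore leaves the transition probabilities of $I$ unchanged. So, given $Y$, each admitted packet belongs to flow $k$ with probability at most $4a/3$. At every time,

$$Q(\text{flow }k\text{ is cached})\le4\gamma a/3\le1/6 .$$

The two transition laws differ only when flow $k$ is cached. Their relative entropy is then at most their $\chi^2$-divergence, which is $\Delta^2/a+\Delta^2/(\nu-\Delta)\le1.2\,\Delta^2/a$. By the chain rule, $\mathrm{KL}(Q\|P)\le1.6\,n\gamma\Delta^2$.

Let $F$ be the event that flow $k$ is not cached at time $n$. Then $Q(F)\ge5/6$, and data processing gives $\mathrm{KL}(Q\|P)\ge Q(F)\ln(1/P(F))-\ln2$. Hence $e_n(p,k)\ge P(F)\ge\frac14e^{-2n\gamma\Delta^2}$. ∎

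Taking $w_{R(\Delta)}=1$ in Theorem 1 matches this bound. For $\gamma\ge8k$ and $a,b$ as in Theorem 3, the best exponent that can be guaranteed over all traffic with these values of $a$ and $b$ lies between $2^{-19}\Delta^2\Gamma$ and $32\Delta^2\Gamma$.

Also, $2\gamma\Delta^2<-\ln\beta$ whenever $\gamma<1/(8a)$. So when $a$ and $b$ are comparable, the cache size in Theorem 2 has the right order in the worst case.

### C. Small Caches with an Unknown Gap

Algorithm 3 divides its time among the scales of the gap. The next lemma shows that every detector must make such a division. Resolving a gap requires holding flows for a duration specific to that gap, and the total time in the cache is limited.

For integers $K\ge3$ and $\ell\ge7$, put $\Delta_\ell=2^{-\ell}/K$. Let $p^{(\ell)}$ have one flow of size $1/K+\Delta_\ell$, one of size $1/K-\Delta_\ell$, and $K-2$ of size $1/K$. Its gap for $k=1$ is $\Delta_\ell$.

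*Lemma 6: Sharing among scales.* There is an absolute constant $C$ such that, for all $\gamma\ge1$, $K\ge1000\gamma$ and $n\ge1$, every detector satisfies

$$\sum_{\ell\ge7}\frac1{n\gamma\Delta_\ell^2}\max\left\{0,\ \ln\frac1{2e_n(p^{(\ell)},1)}\right\}\le C .$$

*Proof:* See the Appendix. ∎

*Theorem 4: The price of an unknown gap.* Fix $\gamma\ge8$ and a nondecreasing function $f:(0,1]\to(0,\infty)$. The following are equivalent.

1. There are a detector with $\gamma$ slots and a constant $c>0$ such that
$$\mathcal E(p,k)\ge c\,f(\Delta)\,\Delta^2\min\{\gamma,1/p_k\}$$
for every $p$ and every $k\le\gamma/8$ with $p_k>p_{k+1}>0$.
2. $\displaystyle\int_0^1 f(x)\,\frac{dx}x<\infty$.

When these hold, $c$ can be chosen to depend only on $f$.

*Proof:* Since $f$ is nondecreasing, the integral converges if and only if $f$ is summable along a geometric sequence tending to zero. The choice of sequence does not matter.

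Assume statement 2. Put $s=\sum_{R\ge1}f(\rho^{R-1})$ and $w_R=f(\rho^{R-1})/s$. Since $\Delta\le\rho^{R(\Delta)-1}$, we have $w_{R(\Delta)}\ge f(\Delta)/s$. Theorem 1 gives statement 1 with $c=2^{-19}/s$.

Assume statement 1, and take $K=1000\gamma$ and $k=1$. Each $p^{(\ell)}$ has $\Gamma=\gamma$. Lemma 6 and Fatou's lemma give

$$c\sum_{\ell\ge7}f(\Delta_\ell)\le\sum_{\ell\ge7}\frac{\mathcal E(p^{(\ell)},1)}{\gamma\Delta_\ell^2}\le C,$$

which implies statement 2. ∎

For example, $f(\Delta)=\ln^{-1-\eta}(e/\Delta)$ is attainable for every $\eta>0$. The function $f(\Delta)=1/\ln(e/\Delta)$ is not attainable with any fixed cache size.

## V. Conclusions

For i.i.d. traffic with a positive gap, $8k$ cache entries suffice for an exponentially small error probability, however many flows there are. Among detectors that compare identifiers only for equality, we have found the worst-case exponent up to constants for $p_k\le1/2$, and the exact exponent for $\gamma\ge1/p_{k+1}$. We have also characterized the monotone losses that are achievable when the gap is unknown.

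The constants in Theorem 1 have not been optimized, and we report no experiments. Caches with fewer than $8k$ entries, hash-based sketches, nonstationary traffic and the sampling-rate control of [1] remain to be treated.

## Appendix: Proof of Lemma 6

Below, $C$ denotes absolute constants that may change from line to line. We use Burkholder's inequality [15]: a martingale with $M_0=0$ and differences $d_t$ satisfies

$$\mathbb E\max_t|M_t|^4\le C\left[\mathbb E\Big(\sum_t\mathbb E[d_t^2\mid\mathcal F_{t-1}]\Big)^2+\sum_t\mathbb Ed_t^4\right]. \tag{4}$$

Fix $\ell$, and write

$$\Delta=\Delta_\ell,\qquad\varepsilon=K\Delta=2^{-\ell}<0.01,\qquad L=\frac1{K\Delta^2}=K4^\ell .$$

Let $P$ be the law under $p^{(\ell)}$, with largest flow $J$ and smallest flow $J'$. Let $P_0$ be the law under $K$ flows of equal size, and $\mathbb E_0$ its expectation.

The *record* consists of the random seed and the observations, each of which is a slot or the symbol $0$ for a miss. It determines the detector's actions. A *visit* is the stay of an identifier in the cache from one admission until its removal. For a visit $v$, let $\tau_v$ be the number of steps $t\le n$ at whose start it is present. Then $\sum_v\tau_v\le\gamma n$. Put

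$$\sigma_v=\min\{\tau_v,L\},\qquad B=\mathbb E_0\sum_v\left(\frac{\sigma_v}L\right)^2+\frac{\varepsilon^2\gamma n}L .$$

We will prove that

$$e_n(p^{(\ell)},1)\ge\tfrac12\exp(-CB/K). \tag{5}$$

### A. A Restricted Posterior

For the analysis only, we *exclude* certain visits, by a rule that depends on the record alone. Let $\pi$ be $P$ conditioned on the record so far and on the event that no visit excluded so far belongs to $J$ or $J'$. For each present visit, put

$$x_v=K\pi(v\text{ is }J),\qquad x_v'=K\pi(v\text{ is }J'),\qquad z_v=x_v-x_v' .$$

After each observation and the detector's response, exclude any present, not yet excluded visit that has $x_v>2$, has $x'_v>2$, or has been present at the start of $L$ steps. Update $\pi$ and repeat until there is no such visit. An excluded visit has $x_v=x_v'=0$ from then on.

Let $D$ be the total number of exclusions. Let $Z_t\le2$ be the maximum of $|z_v|$ over the visits present at the start of step $t$, with $Z_t=0$ for an empty cache.

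*Observations.* Suppose $q$ slots are occupied. Put $\nu(y)=1$ for an occupied slot $y$ and $\nu(0)=K-q$, and say that uncached flows are at location $0$. Under $P_0$, observation $y$ has probability $\nu(y)/K$. Under $P$, given all past packets, this probability is multiplied by

$$r(y)=1+\frac{\varepsilon}{\nu(y)}\big(\mathbf 1\{J\text{ at }y\}-\mathbf 1\{J'\text{ at }y\}\big).$$

Averaging over $y$ under $P_0$, we have

$$\mathbb E_0r=1,\qquad|r-1|\le\varepsilon,\qquad\mathbb E_0(r-1)^2\le2\varepsilon^2/K=2/L. \tag{6}$$

Let $\Lambda$ be the average of $r$ under $\pi$. When $x_v>0$, let $\Lambda^v$ be its average under $\pi(\cdot\mid v\text{ is }J)$. By convexity, both satisfy (6). By Bayes' rule, the observation changes $x_v$ by $\delta=x_v(\Lambda^v-\Lambda)/\Lambda$, with $\delta=0$ if $x_v=0$. Conditionally on the past record,

$$|\delta|\le5\varepsilon,\qquad\mathbb E_0\delta^2\le C/L,\qquad|\mathbb E_0\delta|\le C/L. \tag{7}$$

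The last bound follows from Cauchy–Schwarz, because $\mathbb E_0\delta=x_v\mathbb E_0[(\Lambda^v-\Lambda)(1/\Lambda-1)]$. The same bounds hold for $x'_v$.

Explicitly, $\Lambda=1+\Delta z_v$ on a hit of $v$, and $\Lambda=1+\Delta z_0$ on a miss, where $z_0=-\sum_vz_v/(K-q)$. Since $|z_0|\le\gamma Z_t/(K-\gamma)$, at step $t$ we have, again conditionally,

$$\mathbb E_0\ln\Lambda\ge-\mathbb E_0(\Lambda-1)^2\ge-\frac{2\gamma\Delta^2}KZ_t^2 . \tag{8}$$

*Admissions.* Let $x_0=K\pi(J\text{ at }0)/(K-q)$ before the observation, and define $x_0'$ likewise. Both are at most $K/(K-\gamma)$, and $x_0-x'_0=z_0$. A visit admitted at step $t$ starts with $x_v=x_0(1+\varepsilon)/\Lambda$ and $x_v'=x_0'(1-\varepsilon)/\Lambda$. Its initial values therefore satisfy

$$x_v,x'_v\le1.1,\qquad|z_v|\le Z_t/2+3\varepsilon. \tag{9}$$

*Exclusions.* Before the exclusions of a step, every $x_v$ and $x_v'$ is at most $2.1$. These exclusions together remove posterior mass at most $4.2\gamma/K<0.01$. So all the values stay below $3$ while the exclusions are made. Each exclusion thus removes mass at most $6/K$, and it raises any other $x_v$ or $x'_v$ by at most $19/K$.

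Let $W$ be the $P$-probability of the complete record together with the event that no excluded visit is $J$ or $J'$, divided by the $P_0$-probability of the record. Both probabilities are taken given the seed. Then $W$ is the product of the $n$ values of $\Lambda$ and of $D$ factors, each at least $1-6/K\ge e^{-7/K}$.

At the end, $\pi(J\text{ is not cached})\ge1-2\gamma/K\ge1/2$, and the detector errs if $J$ is not cached. Hence $e_n(p^{(\ell)},1)\ge\frac12\mathbb E_0W$. Jensen's inequality and (8) give

$$\ln\frac1{2e_n(p^{(\ell)},1)}\le\frac{2\gamma\Delta^2}K\,\mathbb E_0\sum_{t\le n}Z_t^2+\frac7K\,\mathbb E_0D. \tag{10}$$

### B. The Number of Exclusions

For a visit $v$, take the largest absolute partial sum of the changes that observations make to $x_v$. Let $\omega_v$ be this quantity plus the same quantity for $x'_v$.

These changes vanish outside the first $\sigma_v$ steps of the visit, and presence at the start of a step is determined by the past. By (7), their conditional means sum to at most $C\sigma_v/L$ in absolute value, and their conditional variances sum to at most $C\sigma_v/L$. The centered changes are bounded by $10\varepsilon$.

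For each $s\le n$, apply (4) to the visit admitted at step $s$, if there is one. Summing over $s$ and using $\sigma_v\le L$ gives

$$\mathbb E_0\sum_v\omega_v^4\le C\,\mathbb E_0\sum_v\left[\left(\frac{\sigma_v}L\right)^2+\frac{\varepsilon^2\sigma_v}L\right]\le CB. \tag{11}$$

By (9), an excluded visit has $\sigma_v=L$, or has $\omega_v\ge0.4$, or has gained at least $0.5$ in one coordinate through other exclusions. The total gain through exclusions, over all visits and both coordinates, is at most $38\gamma D/K\le0.038D$. So at most $D/2$ visits are of the third kind. Therefore $D\le C\sum_v\big[(\sigma_v/L)^2+\omega_v^4\big]$, and

$$\mathbb E_0D\le CB. \tag{12}$$

### C. The Accumulated Asymmetry

For a step $t$, define a chain of visits as follows. Put $t_0=t$. While $Z_{t_j}>0$, let $v_j(t)$ be a visit attaining $Z_{t_j}$, and let $t_{j+1}$ be the step of its admission. This visit is not excluded at the start of step $t_j$, so

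$$1\le t_j-t_{j+1}\le\sigma_{v_j(t)}\le L .$$

In particular, the chain is finite. Let $\chi_j(t)$ indicate that an exclusion occurred in one of the $(j+1)L$ steps before $t$. If $\chi_j(t)=0$, then (9) gives

$$Z_{t_j}\le\omega_{v_j(t)}+3\varepsilon+Z_{t_{j+1}}/2 .$$

Otherwise we use $Z_{t_j}\le2$. Iterating along the chain,

$$Z_t\le6\varepsilon+\sum_j2^{-j}\big(\omega_{v_j(t)}+2\chi_j(t)\big).$$

By Cauchy–Schwarz,

$$Z_t^2\le C\varepsilon^2+C\sum_j2^{-j}\big(\omega_{v_j(t)}^2+\chi_j(t)\big). \tag{13}$$

Fix $j$. Each exclusion affects $\chi_j$ at no more than $(j+1)L$ steps, so $\sum_t\chi_j(t)\le(j+1)LD$. Let $h_v$ be the number of steps $t$ with $v_j(t)=v$. Then

$$\sum_t\omega_{v_j(t)}^2=\sum_vh_v\omega_v^2\le\frac1{2L}\sum_vh_v^2+\frac L2\sum_v\omega_v^4 .$$

To bound $\sum_vh_v^2$, consider a pair $t\le t'$ with $v_j(t)=v_j(t')=v$. Among $v_0(t'),\dots,v_j(t')$, choose a visit $u$ with the largest $\sigma_u$. The interval from the admission of $v$ to $t'$ has length at most $(j+1)\sigma_u$. It contains $t$, $t'$ and the admission of $u$. So both $t$ and $t'$ are within $(j+1)\sigma_u$ of that admission, and at most $9(j+1)^2\sigma_u^2$ pairs are assigned to any one $u$. Counting both orders of each pair,

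$$\sum_vh_v^2\le18(j+1)^2\sum_u\sigma_u^2 .$$

Now sum (13) over $t$. The series $\sum_j2^{-j}(j+1)^2$ converges, so (11) and (12) give

$$\mathbb E_0\sum_{t\le n}Z_t^2\le C\,\mathbb E_0\left[n\varepsilon^2+\frac1L\sum_v\sigma_v^2+L\sum_v\omega_v^4+LD\right]\le CLB. \tag{14}$$

Substitute (12) and (14) into (10). Since $\Delta^2L=1/K$ and $\gamma\le K$, the right side is at most $CB/K$. This proves (5).

### D. Summing over the Scales

Write $L_\ell=K4^\ell$. By (5), the $\ell$-th term of the sum in Lemma 6 is at most

$$\frac{CL_\ell B}{n\gamma}=\frac C{n\gamma}\,\mathbb E_0\sum_v\frac{\min\{\tau_v,L_\ell\}^2}{L_\ell}+C4^{-\ell}.$$

The law of the visits under $P_0$ does not depend on $\ell$. For every $\tau\ge0$,

$$\sum_\ell\frac{\min\{\tau,L_\ell\}^2}{L_\ell}=\sum_{L_\ell\le\tau}L_\ell+\tau^2\sum_{L_\ell>\tau}\frac1{L_\ell}\le\frac83\tau .$$

Since $\sum_v\tau_v\le\gamma n$, the sum over $\ell$ is bounded by an absolute constant. ∎
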